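# A Short Proof of the Characterization of Passivizing Input-Output Transformations Using One Test System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharf and Zelazo characterized the invertible constant input-output transformations that turn every system with passivity indices $(\rho,\nu)$ into a system with indices $(\rho_\star,\nu_\star)$. Their setting is that of square nonlinear systems with positive-definite $C^1$ storage functions and $\rho\nu,\rho_\star\nu_\star<1/4$. Their proof converts the problem into an inclusion of cones, which is then solved by plane geometry for SISO systems and by the S-lemma for MIMO systems. We prove the characterization in the same setting with neither cones nor the S-lemma. We apply the transformation to one lossless system, and read off the required multiplier from a partial derivative of the new storage function. The SISO sign criterion follows in a few lines. For completeness, we also prove the version of the result stated in terms of cones.

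## 1 Introduction

Passivity compares the energy stored in a system with the energy supplied to it, and it is useful because it survives interconnection [Willems (1972)]. A plant that falls short of passivity can often be repaired by feedback, feedthrough and gains. Together, these operations amount to one matrix acting on the input-output (I/O) pair.

Xia et al. (2018) used such matrices to passivize systems of finite gain, and Sharf et al. (2021) constructed them geometrically for SISO systems with known passivity indices. Sharf and Zelazo (2019) then described all of them. After a change of coordinates on each side, they are the invertible matrices $M$ with $M^\top JM\ge\lambda J$ for some $\lambda>0$, where $J$ is the matrix of the form $u^\top y$. For SISO systems, this says that the entries of $M$ share a sign. The MIMO result also appears in Sharf and Zelazo (2024). Our numbering and comments on proofs refer to the arXiv paper.

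The difficult direction is necessity, where $\lambda$ has to be produced. Besides the change of coordinates, the known route requires three steps:

1. Deduce an inclusion of quadratic cones from the hypothesis on systems. Sharf and Zelazo (2019) state this step without a detailed proof.
2. Obtain $\lambda\ge0$ from the S-lemma.
3. Exclude $\lambda=0$.

The S-lemma can in turn be proved from the convexity of a joint range [Dines (1941); Yakubovich (1971)], from semidefinite relaxation or Yuan's lemma [see Pólik and Terlaky (2007)], or from dual cones [Hauser (2013)]. The shortest proof we know in the literature is the classical one for the Krein–Šmul'jan theorem, which compares a positive and a negative vector through the null vectors in their span [Krein and Šmul'jan (1966); see Gonzalez Zerbo et al. (2025) for extensions]. Choosing a better proof of the S-lemma shortens only the second step.

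In this paper, we replace all three steps by one substitution. We apply the hypothesis to an integrator whose input direction is stored as an extra, constant state. The dissipation inequality of its transform already has the shape of the desired matrix inequality, with a derivative of the storage function in the place of $\lambda$. The only analysis needed is the mean value theorem and the continuity of that derivative.

Several ingredients are borrowed. The coordinates are those of Sharf and Zelazo (2019), and sufficiency is the usual rescaling of a storage function. Reading a dissipation inequality pointwise is standard [Willems (1972); Hill and Moylan (1976)]. Testing a property against well-chosen passive systems is the theme of converse passivity theorems [Colgate and Hogan (1988); Khong and van der Schaft (2018)], and Megretski and Treil (1993) showed that dynamics can make the S-procedure lossless. We have not found the test system below, or its use to produce the multiplier, in earlier work.

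Section 2 fixes the setting. Section 3 contains the whole proof for arbitrary dimension, and Section 4 derives the SISO form. Section 5, on which nothing else depends, treats cones.

**Notation:** We write $GL_n(\mathbb R)$ for the invertible $n\times n$ matrices, $\mathrm{Id}_d$ for the identity, and $\otimes$ for the Kronecker product. A pair $(\xi,\chi)$ of vectors in $\mathbb R^d$ is regarded as a column $v\in\mathbb R^{2d}$. We set
$$
J=\tfrac12\begin{bmatrix}0&\mathrm{Id}_d\\ \mathrm{Id}_d&0\end{bmatrix},\qquad q(v)=v^\top Jv=\xi^\top\chi .
$$
Inequalities between symmetric matrices are in the semidefinite order. Thus $M^\top JM-\lambda J\ge0$ means that $q(Mv)\ge\lambda q(v)$ for all $v$.

## 2 Background and Problem Formulation

A system $\Sigma$ of dimension $d$ is given by $\dot x=f(x,u)$, $y=h(x,u)$, with $u,y\in\mathbb R^d$, a state of any finite dimension, and an equilibrium at the origin. A *storage function* is a $C^1$ function $V$ of the state with $V(0)=0$ and $V(x)>0$ for $x\ne0$.

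**Definition 2.1.** Let $\rho\nu<1/4$. The system $\Sigma$ is *I/O $(\rho,\nu)$-passive* if some storage function $V$ satisfies
$$
\frac{d}{dt}V(x)\le\varphi_{\rho,\nu}(u,y):=u^\top y-\rho\|y\|^2-\nu\|u\|^2
$$
along every trajectory $(u,x,y)$.

A matrix $T\in GL_{2d}(\mathbb R)$ defines a transformed system $\tilde\Sigma$ with the same state. Its trajectories are the triples $(\tilde u,x,\tilde y)$, where $(u,x,y)$ is a trajectory of $\Sigma$ and $(\tilde u,\tilde y)=T(u,y)$. Definition 2.1 is applied to these trajectories. As in Sharf and Zelazo (2019), no controllability is required of $\Sigma$, and no condition beyond invertibility is placed on $T$.

**Problem 2.1.** Given $d\ge1$ and $\rho\nu,\rho_\star\nu_\star<1/4$, find all $T\in GL_{2d}(\mathbb R)$ that turn every I/O $(\rho,\nu)$-passive system of dimension $d$ into an I/O $(\rho_\star,\nu_\star)$-passive system.

**Remark 2.1.** Sharf and Zelazo word their theorems in terms of one system $\Sigma$, of which only the indices are known. This must be read as "every $\Sigma$", since a particular plant may be more passive than its stated indices. For instance, $\dot x=-x+u$, $y=x$ is both I/O $(0,0)$-passive and I/O $(1,0)$-passive, with $V=x^2/2$. For this plant, $T=\mathrm{Id}_2$ takes the first pair of indices to the second. Yet the corresponding matrix $M=\left[\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right]$ fails the sign criterion.

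## 3 A Direct Proof of the Characterization for MIMO Systems

We begin with coordinates in which the supply rate is a multiple of $q$. For $\nu\ne0$, put $R=\sqrt{1-4\rho\nu}$, $r_\pm=(1\pm R)/(2\nu)$ and $\sigma=\operatorname{sign}\nu$. The matrices of Sharf and Zelazo are
$$
S_{\rho,\nu}=\begin{bmatrix}\sigma r_+&r_-\\ \sigma&1\end{bmatrix}\quad(\nu\ne0),\qquad S_{\rho,0}=\begin{bmatrix}1&\rho\\0&1\end{bmatrix}.
$$
Their determinants are $R/|\nu|$ and $1$, and their upper-left entries are non-zero.

**Proposition 3.1.** *Let $\rho\nu<1/4$. There is a constant $\kappa>0$ such that $\varphi_{\rho,\nu}\big((S_{\rho,\nu}\otimes\mathrm{Id}_d)v\big)=\kappa\,q(v)$ for all $v\in\mathbb R^{2d}$.*

**Proof.** Let $(u,y)=(S_{\rho,\nu}\otimes\mathrm{Id}_d)(\xi,\chi)$. If $\nu=0$, then $\varphi_{\rho,0}(u,y)=(u-\rho y)^\top y=\xi^\top\chi$. Otherwise $u-r_-y=\sigma(R/\nu)\xi$ and $u-r_+y=-(R/\nu)\chi$. Since $r_++r_-=1/\nu$ and $r_+r_-=\rho/\nu$,
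$$
\varphi_{\rho,\nu}(u,y)=-\nu\,(u-r_-y)^\top(u-r_+y)=\frac{R^2}{|\nu|}\,\xi^\top\chi.\qquad\square
$$

The *test system* $\Sigma_\circ$ has state $(e,z)\in\mathbb R\times\mathbb R^d$ and equations
$$
\dot e=z^\top\xi,\qquad \dot z=0,\qquad \chi=ez,\qquad (u,y)=(S_{\rho,\nu}\otimes\mathrm{Id}_d)(\xi,\chi).\tag{1}
$$
If $S_{ij}$ are the entries of $S_{\rho,\nu}$, then $\xi=(u-S_{12}ez)/S_{11}$. So (1) is a system in the sense of Section 2, with polynomial $f$ and $h$. It is I/O $(\rho,\nu)$-passive, and in fact lossless, because
$$
\frac{d}{dt}\,\frac\kappa2\big(e^2+\|z\|^2\big)=\kappa\,ez^\top\xi=\kappa\,\xi^\top\chi=\varphi_{\rho,\nu}(u,y).\tag{2}
$$

The next proposition is the key step.

**Proposition 3.2.** *Let $p$ be a quadratic form on $\mathbb R^{2d}$. Suppose that a storage function $V(e,z)$ satisfies $\dot V\le p(\xi,\chi)$ along all trajectories of (1). Then $p\ge\lambda q$ on $\mathbb R^{2d}$ for some $\lambda>0$.*

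**Proof.** Write $V_e=\partial V/\partial e$. Any initial state $(e,z)$ and any constant $\xi$ give a trajectory of (1), with state $(e+tz^\top\xi,\,z)$. At $t=0$, the hypothesis reads
$$
V_e(e,z)\,z^\top\xi\le p(\xi,ez)\qquad\text{for all }e,z,\xi.\tag{3}
$$
As $V(1,0)>V(0,0)$, the mean value theorem gives $e_0\in(0,1)$ with $\lambda:=V_e(e_0,0)/e_0>0$.

Given $(\xi,\chi)\in\mathbb R^{2d}$ and $s>0$, substitute $(e_0,\,s\chi/e_0,\,s\xi)$ for $(e,z,\xi)$ in (3) and divide by $s^2$:
$$
\frac{V_e(e_0,\,s\chi/e_0)}{e_0}\;\xi^\top\chi\le p(\xi,\chi).
$$
Since $V_e$ is continuous, letting $s\to0$ gives $\lambda\,\xi^\top\chi\le p(\xi,\chi)$. $\square$

We can now prove Theorem 4.1 of Sharf and Zelazo (2019), which is the equivalence of i) and iii) below. Item ii) is a by-product of the method.

**Theorem 3.1.** *Let $d\ge1$, let $\rho\nu,\rho_\star\nu_\star<1/4$, and let $T\in GL_{2d}(\mathbb R)$. In the setting of Section 2, the following are equivalent.*

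*i) $T$ turns every I/O $(\rho,\nu)$-passive system of dimension $d$ into an I/O $(\rho_\star,\nu_\star)$-passive system.*

*ii) $T$ turns the single system $\Sigma_\circ$ into an I/O $(\rho_\star,\nu_\star)$-passive system.*

*iii) There are $M\in GL_{2d}(\mathbb R)$ and $\lambda>0$ with*
$$
T=(S_{\rho_\star,\nu_\star}\otimes\mathrm{Id}_d)\,M\,(S_{\rho,\nu}^{-1}\otimes\mathrm{Id}_d),\qquad M^\top JM-\lambda J\ge0 .
$$

**Proof.** The factorization in iii) holds for exactly one matrix $M$, and this matrix is invertible. Write $(u,y)=(S_{\rho,\nu}\otimes\mathrm{Id}_d)v$, so that $(\tilde u,\tilde y)=(S_{\rho_\star,\nu_\star}\otimes\mathrm{Id}_d)Mv$. Proposition 3.1 gives $\kappa,\kappa_\star>0$ with
$$
\varphi_{\rho,\nu}(u,y)=\kappa\,q(v),\qquad\varphi_{\rho_\star,\nu_\star}(\tilde u,\tilde y)=\kappa_\star\,q(Mv).\tag{4}
$$

i) ⇒ ii). The system $\Sigma_\circ$ is I/O $(\rho,\nu)$-passive by (2).

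ii) ⇒ iii). By (4), some storage function satisfies $\dot V\le\kappa_\star q(Mv)$ along (1). Apply Proposition 3.2 to $V/\kappa_\star$ and $p(v)=q(Mv)$.

iii) ⇒ i). Let $V$ be a storage function of $\Sigma$ with $\dot V\le\kappa q(v)$. The storage function $\tilde V=(\lambda\kappa_\star/\kappa)V$ satisfies
$$
\frac{d}{dt}\tilde V\le\lambda\kappa_\star q(v)\le\kappa_\star q(Mv)=\varphi_{\rho_\star,\nu_\star}(\tilde u,\tilde y).\qquad\square
$$

**Remark 3.1.** Proposition 3.2 is not the S-lemma in disguise. Its proof uses nothing about $p$ except $p(sv)=s^2p(v)$ for $s>0$, and the S-lemma is false for such functions. Indeed, $p=\min\{q,0\}$ is non-negative wherever $q$ is, but $p\ge\lambda q$ would force both $\lambda\le0$ and $\lambda\ge1$. The saving comes from the trajectories on which $\Sigma_\circ$ releases energy. They make (3) a constraint on $p$ also where $q<0$. Passing to cones discards this information, and the S-lemma is then needed to recover it.

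## 4 Specialization to SISO Systems

For $d=1$, the matrix inequality can be solved by inspection.

**Proposition 4.1.** *A matrix $M\in GL_2(\mathbb R)$ satisfies $M^\top JM-\lambda J\ge0$ for some $\lambda>0$ if and only if $M$ or $-M$ has non-negative entries.*

**Proof.** For $M=\left[\begin{smallmatrix}\alpha&\beta\\ \gamma&\delta\end{smallmatrix}\right]$, the inequality reads
$$
(\alpha\xi+\beta\chi)(\gamma\xi+\delta\chi)\ge\lambda\xi\chi\qquad\text{for all }\xi,\chi\in\mathbb R.
$$
If it holds with $\lambda>0$, the product is positive on the connected set $\{\xi>0,\chi>0\}$. Both factors therefore have one and the same sign $\theta$ throughout this set. Letting $(\xi,\chi)$ tend to $(1,0)$ and to $(0,1)$ shows that $\theta M$ has non-negative entries.

Conversely, if the entries share a sign, take $\lambda=\alpha\delta+\beta\gamma\ge|\det M|>0$. The left side minus the right side is then $\alpha\gamma\xi^2+\beta\delta\chi^2\ge0$. $\square$

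This yields Theorem 3.1 of Sharf and Zelazo (2019).

**Theorem 4.1.** *Let $\rho\nu,\rho_\star\nu_\star<1/4$. In the setting of Section 2, a matrix $T\in GL_2(\mathbb R)$ turns every SISO I/O $(\rho,\nu)$-passive system into an I/O $(\rho_\star,\nu_\star)$-passive system if and only if*
$$
T=\theta\,S_{\rho_\star,\nu_\star}MS_{\rho,\nu}^{-1}
$$
*for some $\theta\in\{\pm1\}$ and some $M\in GL_2(\mathbb R)$ with non-negative entries.*

**Proof.** Apply Proposition 4.1 to item iii) of Theorem 3.1. $\square$

## 5 Relation to the Cone Formulation

The proofs of both theorems are now complete. Sharf and Zelazo also express the result through the cones $C_{\rho,\nu,d}=\{w\in\mathbb R^{2d}:\varphi_{\rho,\nu}(w)\ge0\}$, and we include this form so that nothing is lost. It is a special case of the S-lemma. The proof below is the familiar Rayleigh-quotient argument with a regularizing term, and we claim no novelty for it.

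**Proposition 5.1.** *Under the assumptions of Theorem 3.1, items i)–iii) hold if and only if $T(C_{\rho,\nu,d})\subseteq C_{\rho_\star,\nu_\star,d}$.*

**Proof.** Put $p(v)=q(Mv)$. By (4), the inclusion says that $p\ge0$ wherever $q\ge0$. This clearly follows from iii).

Conversely, assume the inclusion and let $\varepsilon>0$. On the non-empty closed set $\{q=1\}$, the function $p+\varepsilon\|\cdot\|^2$ is at least $\varepsilon\|\cdot\|^2$. It therefore attains a minimum $\lambda_\varepsilon>0$ at some point $v$. The quadratic form $r=p+\varepsilon\|\cdot\|^2-\lambda_\varepsilon q$ vanishes at $v$, and by homogeneity it is non-negative on the open set $\{q>0\}$, which contains $v$. Hence, for any $w$ and small $\tau\ne0$,
$$
0\le r(v+\tau w)+r(v-\tau w)=2\tau^2r(w).
$$
So $r\ge0$ everywhere. As $\varepsilon\downarrow0$, the numbers $\lambda_\varepsilon$ decrease to some $\lambda\ge0$, and we get $p\ge\lambda q$. Since $M$ is invertible, $p$ takes negative values, so $\lambda\ne0$. $\square$

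## 6 Conclusions

We proved the Sharf–Zelazo characterization for all dimensions and all indices with $\rho\nu,\rho_\star\nu_\star<1/4$, using only elementary calculus. An invertible transformation works for every I/O $(\rho,\nu)$-passive system as soon as it works for the lossless system (1), and the storage function of that one transformed system supplies the multiplier. The argument relies on the $C^1$ regularity in the definition of passivity. It would be interesting to know whether similar test systems exist for dynamic transformations.
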